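# RELAY: Beating the Rounding Floor without Master Weights on Randomly Rotated Convex Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for quantized training end at a noise floor. On a grid of spacing $\Delta$, a quadratic loss with Hessian $H$ typically pays order $\Delta^2\operatorname{tr}H$ even when its exact minimizer is rounded coordinatewise. Recent optimizers such as ECO aim to match this level without master weights. We show that one can go far below it. Our optimizer, RELAY, updates small groups of weights on faster timescales than large groups, so that quantized weights cancel one another's rounding errors.

We consider convex losses in $d$ variables with bounded stochastic gradients, a randomly rotated curvature bound $H$, and a minimizer within half of the representable range. At any fixed bit-width above an absolute constant, RELAY reaches excess loss $O(\Delta^2(\operatorname{tr}H^{1/2})^2/d)+\varepsilon$, using gradients at grid points only. For inverse-polynomial relative accuracy, it keeps $o(1)$ bits of optimizer state per weight and takes polynomially many steps, with degree linear in the bit-width. For eigenvalues $i^{-\alpha}$ with $1<\alpha<2$, this floor is smaller than that of rounding by a factor of order $d^{\alpha-1}$. It is then optimal up to a constant depending on $\alpha$, even among methods with unlimited memory and computation.

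## 1 Introduction

Low-precision training saves less memory than its bit-width suggests, because updates are usually accumulated in high-precision *master weights*. Nikdan et al. (2026) remove this copy with ECO, which stores each rounding error in the momentum buffer. They prove convergence to a noise floor and compare it with the floor of master-weight training. They regard the latter as unavoidable, since the final weights must lie on the grid.

This leaves two questions. First, ECO still keeps one high-precision number per weight, and it is natural to ask whether any such buffer is needed. Second, the master-weight floor is unavoidable for separable losses, but in general the error in one weight can be offset by the others. Post-training quantization exploits this by using a full-precision model and an explicit Hessian. A training method without master weights has neither, and every gradient it sees is already perturbed by rounding.

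We introduce RELAY, which obtains this cancellation from gradients alone. The weights are split into groups of sizes $1,2,4,\dots$. A group moves only when its accumulated gradient crosses a threshold, and larger groups have larger thresholds. While a large group waits, the smaller ones adapt to its rounding error. No residual is carried past an update, and only a vanishing fraction of the accumulated gradient is stored.

Our analysis has two parts. The first applies to every convex loss with bounded stochastic gradients, smooth or not. It shows that RELAY matches the best strategy in a game where groups are placed one after another and perturbed by an adversary (Theorem 3.5). The strategy may use full knowledge of the loss, while RELAY never computes it.

The second part bounds the value of this game when the curvature bound $H$ is randomly oriented, the minimizer lies within half of the range, and the bit-width exceeds an absolute constant (Theorem 3.9). For quadratics whose minimizer is uniform in the central grid cell, the resulting floors compare as follows, up to constants.

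| Method | Extra state per weight | Excess loss | $\lambda_i=i^{-\alpha}$, $1<\alpha<2$ |
|---|---|---|---|
| Rounding exact master weights | one real number | $\Delta^2\operatorname{tr}H$ | $\Delta^2$ |
| ECO with momentum $\beta$, in its additive-noise model | one real number | $\Delta^2\operatorname{tr}H/(1-\beta^2)$ | $\Delta^2/(1-\beta^2)$ |
| **RELAY** (upper bound) | $o(1)$ bits | $\Delta^2(\operatorname{tr}H^{1/2})^2/d$ | $\Delta^2d^{1-\alpha}$ |
| Any method (lower bound) | unlimited | $\Delta^2d(\det H)^{1/d}$ | $\Delta^2d^{1-\alpha}$ |

We also consider Gaussian random-feature models with the same power-law spectra, a bounded target and a smooth convex loss. There, a constant total number of bits per weight suffices to attain the full-precision scaling exponent in model size (Corollary 4.1). All our results are theoretical, and the number of steps is a polynomial of high degree.

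## 2 Related Work

**Training on the Grid.** Li et al. (2017) proved error floors for stochastic rounding and for BinaryConnect, and we use their way of bounding the rounding variance by the size of the update. ECO (Nikdan et al., 2026) treats smooth nonconvex losses. It bounds the squared gradient norm by a floor of order $L^2\sigma^2/(1-\beta^2)$, where $L$ is the smoothness constant and $\sigma^2$ the total rounding variance. Xu et al. (2026) analyze training without shadow weights and show that their floors are tight on separable quadratics. We are not aware of an earlier guarantee that reaches the spectral bound above without master weights.

**Post-Training Quantization.** GPTQ (Frantar et al., 2023) rounds weights in sequence and corrects the remaining ones. The closest result to ours is that of Chee et al. (2023). They show that this procedure has error of order $\mu^2\Delta^2(\operatorname{tr}H^{1/2})^2/d$ on an unbounded grid, for a known quadratic with $\mu$-incoherent Hessian. The spectral quantity in our bound, and the use of random rotations to obtain it, come from their work.

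DiscQuant (Chee et al., 2025) uses discrepancy theory to round most weights of a given model while controlling a first-order proxy for the loss. Zhou et al. (2017) alternate rounding with retraining of the remaining full-precision weights. These methods all start from a full-precision solution. Ours never forms one, and it controls the actual loss, which need not be quadratic.

**Scaling Laws.** Kumar et al. (2024) fit the effect of low precision by a reduced effective parameter count. Lin et al. (2024) derive full-precision scaling laws for sketched linear regression. Zhang et al. (2026) and Wang and Mahoney (2026) analyze SGD with rounding noise in such models. Section 4 uses the same type of model with a different optimizer.

**Techniques.** Several ingredients are borrowed:

- Thresholded updates appear in Strom (2015) and Helwegen et al. (2019).
- Separated timescales appear in Borkar (1997), and blockwise optimizer state in Luo et al. (2024).
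- Our proof combines a virtual sequence, as in error feedback (Stich et al., 2018) and ECO, with regret against a moving comparator (Zinkevich, 2003).
- Lemma B.2 is a form of Kashin's representation (Lyubarskii and Vershynin, 2010), and repeated halving is standard in discrepancy theory.

The new step is the reduction from training on the grid to the rounding game.

## 3 Method

We first fix notation and describe the optimizer. We then state its guarantees and the matching lower bound.

### 3.1 Notation and Background

**Notation.** The model has $d\ge2$ weights. We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_H^2=x^\top Hx$. The restriction of $x$ to a coordinate set $S$ is $x|_S$, padded with zeros when needed. Logarithms are in base two. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

**Quantization.** For a bit-width $b\ge2$, let $R=2^{b-1}-1$. The weights $\hat\theta$ lie on the grid

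$$\mathcal G=\{\theta\in\Delta\mathbb Z^d:\ \|\theta\|_\infty\le R\Delta\}.$$

The map $q$ is unbiased stochastic rounding to $\Delta\mathbb Z$, applied independently to each coordinate. The map $\operatorname{clip}$ truncates each coordinate to $[-R\Delta,R\Delta]$.

**Optimizer State.** We count every bit kept between gradient evaluations, apart from the $bd$ bits of $\hat\theta$. The current gradient is consumed immediately and is not counted. Fixed hyperparameters and fixed parts of the model, such as a rotation, are also not counted.

### 3.2 RELAY

Partition the coordinates into nonempty groups $S_0,\dots,S_J$ of sizes $m_j$. Our main choice is the *dyadic partition*

$$S_j=\{2^j,\dots,2^{j+1}-1\}\cap\{1,\dots,d\},\qquad J=\lfloor\log d\rfloor .$$

Given an integer $P\ge1$, split $S_j$ into $r_j=\lceil m_j/P\rceil$ blocks of size at most $P$. At any time, one uniformly random block $B_j$ of each group is *active*.

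Let $G$ bound the norm of the stochastic gradients, and let $n\ge1$ be a parameter that acts like a batch size. The thresholds $W_j$ are defined by

$$Q_0=nG\sqrt d,\qquad Q_{j+1}=10R^2r_jQ_j,\qquad W_j=Q_j/\sqrt{m_j}. \tag{1}$$

Let $a_j$ be the sum of the gradients on $S_j$ since group $j$ last fired. Only $a_j|_{B_j}$ is stored.

A *trigger* decides when each group fires. We call it *valid* if:

- its decisions depend only on the gradients seen so far and on its own random bits;
- it never fires group $j$ when $\|a_j\|<W_j$;
- it always fires group $j$ when $\|a_j\|\ge2W_j$.

The factor-two slack allows a small norm sketch to serve as the trigger.

> **Algorithm 1: One training step with RELAY**
>
> 1. Draw a stochastic gradient $g$ at $\hat\theta$.
> 2. For every $j$, set $a_j\leftarrow a_j+g|_{S_j}$.
> 3. For every group $j$ that fires:
>    - set $\hat\theta|_{B_j}\leftarrow\operatorname{clip}\big(q\big(\hat\theta|_{B_j}-\frac{\Delta\sqrt{m_j}}{W_j}\,a_j|_{B_j}\big)\big)$;
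>    - reset $a_j\leftarrow0$ and draw a new block $B_j$.

We start from $\hat\theta_1=0$ and $a_j=0$. The output is $\hat\theta_\tau$, where $\tau$ is drawn in advance uniformly from $\{1,\dots,T\}$.

### 3.3 Convergence Analysis

Proofs are given in Appendices A and B.

#### 3.3.1 Assumptions

**Assumption 3.1 (Convexity).** The loss $f:\mathbb R^d\to\mathbb R$ is convex.

**Assumption 3.2 (Bounded Stochastic Gradients).** A query at $\hat\theta\in\mathcal G$ returns, using fresh randomness, a vector $g$ with $\mathbb Eg\in\partial f(\hat\theta)$ and $\|g\|\le G$.

#### 3.3.2 The Rounding Game

**Definition 3.3 (Rounding Game).** For $j=J,J-1,\dots,0$, a player chooses real values $u_j\in[-R\Delta,R\Delta]^{S_j}$. An adversary then chooses an error $e_j\in\mathbb R^{S_j}$ with $\|e_j\|\le5\Delta\sqrt{m_j}$. A strategy for the player is a family of maps $u_j=u_j(e_{j+1},\dots,e_J)$. The value of the game is

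$$V(f)=\inf_{\text{strategies}}\ \sup_{e_0,\dots,e_J}\ f\Big(\sum_{j=0}^J(u_j+e_j)\Big).$$

The player knows $f$ and can use later groups to repair earlier errors. For example, the linear corrections of GPTQ define a strategy for singleton groups, provided they stay within range.

#### 3.3.3 Virtual Sequence Analysis

In this part we rescale so that $\Delta=1$. The firings of group $j$ cut $\{1,\dots,T\}$ into *epochs*, the last of which may be incomplete. Let $N_j$ be the number of these firings. For a time $t$ in an epoch $I$ of group $j$, define

$$a_{j,I}=\sum_{s\in I}g_s|_{S_j},\qquad e_{j,t}=5\sqrt{m_j}\,\frac{a_{j,I}}{\|a_{j,I}\|}, \tag{2}$$

with $e_{j,t}=0$ if $a_{j,I}=0$. These are legal moves for the adversary. They depend on the future and are used only in the analysis.

The virtual sequence of group $j$ is $\hat\theta|_{S_j}-\eta_ja_j$, where $\eta_j=\sqrt{m_j}/(r_jW_j)$. Between firings it follows gradient descent with step size $\eta_j$. Tracking it gives the following bound.

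**Lemma 3.4 (Regret of One Group).** Under Assumption 3.2 and with a valid trigger, there is for each $j$ an integrable random variable $Y_j$ with the following properties. On every run, and for every sequence $u_t\in[-R,R]^{S_j}$ that changes only immediately after firings of groups $l>j$,

$$\sum_{t=1}^T\big\langle g_t|_{S_j},\ \hat\theta_t|_{S_j}-u_t-e_{j,t}\big\rangle\le Y_j .$$

Moreover,

$$\mathbb EY_j\le(Q_{j+1}-Q_j)\Big(1+\sum_{l>j}\mathbb EN_l\Big)-Q_j\,\mathbb EN_j .$$

Thus a group pays whenever a slower group moves its target, and it earns a credit whenever it fires. The thresholds in (1) make each credit cover the payments of all faster groups.

#### 3.3.4 Convergence Theorem

**Theorem 3.5 (RELAY Attains the Game Value).** Under Assumptions 3.1 and 3.2, for any partition, any valid trigger and any $T\ge n$,

$$\mathbb Ef(\hat\theta_\tau)\le V(f)+11R\Delta G\sqrt{\frac dn}+\frac{\Delta Q_{J+1}}T .$$

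The next statement counts all stored bits, including those of the trigger.

**Corollary 3.6 (Memory and Steps).** Suppose Assumptions 3.1 and 3.2 hold, and use the dyadic partition. Let $\varepsilon>0$, $\kappa=\lceil R\Delta G\sqrt d/\varepsilon\rceil$ and $s\in\{0,\dots,J\}$. An implementation of RELAY achieves $\mathbb Ef(\hat\theta_\tau)\le V(f)+\varepsilon$ with

$$T=O\big(\kappa^3(2d)^{2b+2}\,2^{s(s+1)/2}\big)\ \text{steps}\qquad\text{and}\qquad O\big(2^{-s}d\log^3T\big)\ \text{bits of state}.$$

Suppose $b$ is fixed and $\kappa\le d^{O(1)}$. Taking $s=\lceil\sqrt J\rceil$ gives $O(\kappa^3(2d)^{2b+3})$ steps and $2^{-\Omega(\sqrt{\log d})}$ bits of state per weight. Taking $s=J$ gives quasi-polynomially many steps and only $\operatorname{polylog}(d)$ bits of state in total.

#### 3.3.5 The Floor under Random Orientation

**Assumption 3.7 (Random Orientation).** We have $H=U^\top\Sigma U$, where $\Sigma$ is a fixed positive semidefinite $D\times D$ matrix with eigenvalues $\lambda_1\ge\dots\ge\lambda_D$. Either $D=d$ and $U$ is a uniformly random orthogonal matrix, or $D\ge d$ and $U\in\mathbb R^{D\times d}$ has independent $N(0,1/d)$ entries.

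Define

$$\Psi=\frac1d\Big(\sum_{i\le d}\sqrt{\lambda_i}\Big)^2+\sum_{i>d}\lambda_i .$$

In the orthogonal case, $\Psi=(\operatorname{tr}H^{1/2})^2/d$.

**Lemma 3.8 (Bounded Compensation).** There is an absolute constant $C_1$ such that, under Assumption 3.7, the following holds for the dyadic partition with probability at least $0.99$. For every $\Delta>0$, every $j\ge1$ and every legal error $e_j$, there is a vector $v_j(e_j)$ supported on $S_{j-1}$ with $\|v_j(e_j)\|_\infty\le C_1\Delta$. With $v_0=0$, these vectors satisfy

$$\Big\|\sum_{j=0}^J\big(e_j-v_j(e_j)\big)\Big\|_H\le C_1\Delta\sqrt\Psi$$

for all legal $e_0,\dots,e_J$.

Each group can therefore cancel the high-curvature part of the next group's error by moving a constant number of grid steps.

**Theorem 3.9 (Noise Floor).** There is an absolute constant $b_0$ such that, under Assumption 3.7, the following holds with probability at least $0.99$ over $U$.

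Let $b\ge b_0$, and let $f$ satisfy Assumptions 3.1 and 3.2. Suppose that for some number $f^*$, some nondecreasing function $\omega$, and some $\theta^*$ with $\|\theta^*\|_\infty\le R\Delta/2$,

$$f(\theta)\le f^*+\omega(\|\theta-\theta^*\|_H)\qquad\text{for all }\theta. \tag{3}$$

Then the implementation in Corollary 3.6 satisfies

$$\mathbb Ef(\hat\theta_\tau)\le f^*+\omega\big(C_1\Delta\sqrt\Psi\big)+\varepsilon .$$

The algorithm does not use $H$, $\omega$ or $\theta^*$.

**Smooth and Nonsmooth Losses.** If $\theta^*$ minimizes $f$ and $\nabla^2f\preceq H$, then (3) holds with $f^*=f(\theta^*)$ and $\omega(x)=x^2/2$. In the orthogonal case this gives

$$\mathbb Ef(\hat\theta_\tau)-f^*\le C\Delta^2\,\frac{(\operatorname{tr}H^{1/2})^2}{d}+\varepsilon. \tag{4}$$

Since $\|\nabla f\|^2\le2\lambda_1(f-f^*)$ in this case, (4) also controls the squared gradient norm. If instead $f$ is only $1$-Lipschitz in $\|\cdot\|_H$, we take $\omega(x)=x$ and obtain the floor $C_1\Delta\sqrt\Psi$.

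### 3.4 Lower Bound for All Methods

The following facts are standard; see Chee et al. (2023) for the second. We include proofs in Appendix C.

**Proposition 3.10.** Let $H$ be positive definite, let $\theta^*$ be uniform on $[-\Delta/2,\Delta/2]^d$, and let $f(\theta)=\frac12\|\theta-\theta^*\|_H^2$.

1. We have $\mathbb E\min_{\hat\theta\in\Delta\mathbb Z^d}f(\hat\theta)\ge\Delta^2d(\det H)^{1/d}/(4\pi e)$.
2. Rounding $\theta^*$ to nearest has expected loss $\Delta^2\operatorname{tr}H/24$. Rounding it stochastically has expected loss $\Delta^2\operatorname{tr}H/12$.

**Master Weights and ECO.** By part 2, knowing the minimizer exactly does not help coordinatewise rounding get below order $\Delta^2\operatorname{tr}H$. For ECO, consider the additive-noise model of Nikdan et al. (2026) with independent noise of variance $\sigma_0^2\asymp\Delta^2$ in each weight. Applying their scalar formula along each eigenvector gives stationary loss $\sigma_0^2\operatorname{tr}H/(2(1-\beta^2))$ as the learning rate vanishes.

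**RELAY.** Part 1 applies to every method whose output lies on the grid. It matches the floor in (4) whenever the arithmetic and geometric means of the numbers $\sqrt{\lambda_i}$ are comparable. For $\lambda_i=i^{-\alpha}$ with $1<\alpha<2$,

$$d^{1-\alpha}\le d(\det H)^{1/d}\le\frac{(\operatorname{tr}H^{1/2})^2}d\le\frac{4\,d^{1-\alpha}}{(2-\alpha)^2},\qquad\text{whereas}\qquad\operatorname{tr}H\ge1 .$$

For these randomly rotated problems, the optimal floor is thus $\Theta_\alpha(\Delta^2d^{1-\alpha})$, and master weights can improve on RELAY by at most a constant factor.

Some assumption on orientation is necessary. For diagonal $H$, rounding to nearest already gives the best grid point.

## 4 Scaling Law

**Setting.** Let $U\in\mathbb R^{D\times d}$ be Gaussian as in Assumption 3.7, with $D\ge2d$. Let $\Sigma=\operatorname{diag}(i^{-\alpha})$ with $1<\alpha<2$. The model with $d$ random features has loss $f(\theta)=F(U\theta)$, where $F$ is convex and

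$$F(w)\le F(w^*)+\tfrac12\|w-w^*\|_\Sigma^2\quad\text{for all }w,\qquad\|w^*\|_\infty\le1 .$$

This inequality holds for least-squares and logistic risks with input second moment $\Sigma$ and minimizer $w^*$.

**Corollary 4.1.** In this setting, the following hold.

1. Take $b=b_0$ and $\Delta=8/R$, and suppose Assumption 3.2 holds with $G\le d^{O(1)}$. With probability at least $0.98$ over $U$, RELAY reaches expected loss $F(w^*)+O_\alpha(d^{1-\alpha})$ in $d^{O(1)}$ steps, using $b_0+o(1)$ bits per weight in total.
2. Let $F(w)=\frac12\|w-w^*\|_\Sigma^2$ with $w^*$ uniform on $\{\pm1\}^D$. For every $U$, the best real weights have expected loss $\Omega(d^{1-\alpha})$.
3. For the same $F$ and any fixed $\gamma>0$, the following holds with probability $1-O(e^{-cd})$ over $U$. For every $\theta$, adding independent centered noise of variance at least $\gamma\|\theta\|^2/d$ to each weight gives expected loss $\Omega_\gamma(d^{-(\alpha-1)/\alpha})$.

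**Discussion.** Part 2 is the usual approximation error (cf. Lin et al., 2024). Part 3 covers the additive-noise model of a max-scaled quantizer at fixed bit-width, where $\gamma\asymp4^{-b}$. In that model, rounding reduces the exponent from $\alpha-1$ to at most $(\alpha-1)/\alpha$. RELAY keeps the exponent $\alpha-1$, so quantization costs it only a constant factor in model size.

## 5 Conclusion

For convex losses with bounded stochastic gradients, training directly on the grid can match the best sequential compensation strategy of Definition 3.3 with almost no optimizer state. Under the orientation, range and bit-width conditions of Theorem 3.9, this replaces $\operatorname{tr}H$ in the floor by $(\operatorname{tr}H^{1/2})^2/d$. The new floor is optimal for power-law spectra with exponent between one and two.

**Limitations.** The step count has degree $2b+O(1)$, and we have not optimized $b_0$. We therefore make no claim of practical efficiency, and none about binary or 4-bit weights in particular. Unlike the analysis of ECO, ours requires convexity. The spectral bound is proved for a fixed uniform grid and for dense random matrices, and we leave fast Hadamard rotations open. For spectra decaying as $i^{-2}$ or faster, our upper and lower bounds do not match.

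## A Convergence Proofs

In A.1 and A.2 we take $\Delta=1$. The general case follows by replacing $f$ with $f(\Delta\,\cdot)$ and $G$ with $\Delta G$.

An active block affects neither the queries nor the trigger until its group fires. We may therefore regard it as drawn at that moment. Let $\mathcal F_t$ be generated by the trigger's random bits and by the gradients, blocks and roundings used through step $t$.

We use one elementary fact twice. Let $\xi_t$ be square-integrable martingale differences. Cut $\{1,\dots,T\}$ into intervals $K$ so that the decision to cut after time $t$ is $\mathcal F_t$-measurable. Then

$$\mathbb E\sum_K\Big\|\sum_{t\in K}\xi_t\Big\|^2=\mathbb E\sum_t\|\xi_t\|^2. \tag{5}$$

Indeed, let $M_t$ be the sum of the terms preceding $\xi_t$ in its interval. This vector is $\mathcal F_{t-1}$-measurable, and the sum on the left equals $\sum_t(\|\xi_t\|^2+2\langle M_t,\xi_t\rangle)$.

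### A.1 Proof of Lemma 3.4

Restrict all vectors to $S_j$, and drop the index $j$ from $m,r,W,\eta,a,e$. Let $a_t$ be the accumulated sum before step $t$.

By (1), $W\ge10^jnG\ge G$. Validity of the trigger gives $\|a_t\|<2W$. Hence $\|a_I\|\le3W$ for every epoch, and $\|a_I\|\ge W$ for every complete epoch.

**Virtual dynamics.** Define

$$\theta_t=\hat\theta_t-\eta a_t,\qquad\theta_t'=\hat\theta_t-\eta(a_t+g_t).$$

Expanding the squares shows that, for every $u$,

$$2\eta\langle g_t,\hat\theta_t-u\rangle=\|\theta_t-u\|^2-\|\theta'_t-u\|^2+\eta^2\big(\|a_t+g_t\|^2-\|a_t\|^2\big). \tag{6}$$

If the group does not fire at time $t$, then $\theta_{t+1}=\theta_t'$, and we set $\xi_t=0$. If it fires and ends the epoch $I$, we set

$$\xi_t=q(\hat\theta_t-r\eta\,a_I|_B)-\theta'_t,$$

so that $\theta_{t+1}=\operatorname{clip}(\theta_t'+\xi_t)$. In both cases, every $u\in[-R,R]^{S_j}$ satisfies

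$$\|\theta_{t+1}-u\|^2\le\|\theta_t'-u\|^2+2\langle\xi_t,\theta_t'-u\rangle+\|\xi_t\|^2. \tag{7}$$

**Noise of one update.** Condition on $\mathcal F_{t-1}$ and $g_t$, and suppose the group fires. Each coordinate belongs to $B$ with probability $1/r$, so $\xi_t$ has conditional mean zero.

The choice of $B$ contributes variance $(r-1)\eta^2\|a_I\|^2$. Stochastically rounding an integer shifted by $x$ has variance at most $|x|$. Rounding therefore contributes at most $\eta\|a_I\|_1\le\eta\sqrt m\|a_I\|$ on average over $B$. Since $r\eta\|a_I\|\le3\sqrt m$, we obtain

$$\eta^2\|a_I\|^2+\mathbb E\big[\|\xi_t\|^2\mid\mathcal F_{t-1},g_t\big]\le4\eta\sqrt m\,\|a_I\|. \tag{8}$$

For an incomplete epoch, the same bound holds without the noise term.

**Summation.** Cut time after each firing of a group $l>j$. This gives $N\le1+\sum_{l>j}N_l$ intervals $K$, and $u_t$ is constant on each of them. Write $\Xi_K=\sum_{t\in K}\xi_t$. For every $u$ in the box,

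$$\|\theta_t-u\|\le2R\sqrt m+2\sqrt m\le4R\sqrt m,\qquad-2\langle\Xi_K,u\rangle\le\|\Xi_K\|^2+R^2m .$$

Substitute (7) into (6) and sum over $t$. The distances telescope within each $K$, and the last term of (6) telescopes within each epoch. By (2), we also have $\sum_t\langle g_t,e_t\rangle=5\sqrt m\sum_I\|a_I\|$. The first claim therefore holds with

$$Y_j=\frac{17R^2mN}{2\eta}+\frac1{2\eta}\Big[\eta^2\sum_I\|a_I\|^2+\sum_t\|\xi_t\|^2+\sum_K\|\Xi_K\|^2+2\sum_t\langle\xi_t,\theta'_t\rangle\Big]-5\sqrt m\sum_I\|a_I\|,$$

which does not depend on the sequence $u_t$.

The terms $\langle\xi_t,\theta_t'\rangle$ have mean zero. By (5) and (8), the bracket has expectation at most $8\eta\sqrt m\,\mathbb E\sum_I\|a_I\|$. Using $m/\eta=rQ_j$, we get

$$\mathbb EY_j\le9R^2rQ_j\,\mathbb EN-\sqrt m\,\mathbb E\sum_I\|a_I\| .$$

Finally, $9R^2rQ_j\le Q_{j+1}-Q_j$, and each complete epoch has $\sqrt m\|a_I\|\ge Q_j$. This proves the second claim. ∎

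### A.2 Proof of Theorem 3.5

Fix $\nu>0$ and a strategy whose worst outcome is at most $V(f)+\nu$. On each run, define

$$z_t=\sum_j\big(u_j(e_{j+1,t},\dots,e_{J,t})+e_{j,t}\big).$$

Then $f(z_t)\le V(f)+\nu$ and $\|z_t\|\le(R+5)\sqrt d\le6R\sqrt d$.

Let $\zeta_t=\mathbb E[g_t\mid\mathcal F_{t-1}]-g_t$. Convexity gives

$$f(\hat\theta_t)-f(z_t)\le\langle g_t,\hat\theta_t-z_t\rangle+\langle\zeta_t,\hat\theta_t\rangle-\langle\zeta_t,z_t\rangle .$$

The move $u_j(e_{j+1,t},\dots,e_{J,t})$ changes only after a group $l>j$ fires, so Lemma 3.4 applies to the first term group by group.

For the last term, cut time after every firing of any group. The vector $z_t$ is constant on each resulting interval $K$. Writing $Z_K=\sum_{t\in K}\zeta_t$ and letting $\nu\to0$, we obtain on every run

$$\sum_t\big(f(\hat\theta_t)-V(f)\big)\le\sum_jY_j+\sum_t\langle\zeta_t,\hat\theta_t\rangle+6R\sqrt d\sum_K\|Z_K\|. \tag{9}$$

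The strategy no longer appears in (9), so its dependence on the future causes no difficulty when we take expectations.

For the first sum, Lemma 3.4 gives

$$\sum_j\mathbb EY_j\le Q_{J+1}-Q_0+\sum_l\mathbb EN_l\Big(\sum_{j<l}(Q_{j+1}-Q_j)-Q_l\Big)\le Q_{J+1}.$$

The second sum has mean zero.

For the third, a complete epoch of group $j$ lasts at least $W_j/G\ge10^jn$ steps. The number of intervals $K$ is therefore at most $1+\frac{10T}{9n}\le3T/n$. By Cauchy–Schwarz, (5), and $\mathbb E\|\zeta_t\|^2\le G^2$,

$$\mathbb E\sum_K\|Z_K\|\le\sqrt{3T/n}\,\sqrt{TG^2}.$$

Dividing (9) by $T$ and using $6\sqrt3<11$ completes the proof. ∎

### A.3 Proof of Corollary 3.6

**Parameters.** Stochastically round each incoming gradient to $(G/\sqrt d)\mathbb Z^d$. This preserves Assumption 3.2 with $2G$ in place of $G$, and we use $2G$ in (1). Set

$$P=2^{J-s},\qquad n=(66\kappa)^2,\qquad T=6n\kappa\,(10R^2)^{J+1}\,2^{s(s+1)/2}.$$

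Since $r_j\le\max\{1,2^{j-J+s}\}$, we have $\prod_jr_j\le2^{s(s+1)/2}$. Each of the two error terms in Theorem 3.5 is then at most $\varepsilon/3$. The stated bound on $T$ follows from $10R^2\le4^{b+1}$ and $2^{J+1}\le2d$.

**Trigger.** We use the linear sketch of Alon et al. (1999). For a fixed $a\in\mathbb Z^d$, it returns an estimate in $[\frac12\|a\|^2,\frac32\|a\|^2]$ with probability at least $1-\delta$. It stores $O(\log(1/\delta))$ signed sums of the entries of $a$, each with a seed of $O(\log d)$ bits.

Maintain such a sketch of each $a_j$, with a fresh seed in every epoch. Fire when the estimate is at least $\frac32W_j^2$. Whenever the estimate is accurate, this decision obeys both threshold conditions.

For the analysis, consider a corrected trigger that overrules the sketch whenever it would violate a threshold condition. This trigger is valid, so Theorem 3.5 applies to it.

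To bound the probability of an overruling, fix an epoch of group $j$. Consider the continuation of the corrected run in which group $j$ never fires again. This continuation is independent of the epoch's seed, and it agrees with the corrected run up to the decision that ends the epoch. The sketch is therefore accurate throughout the epoch, except with probability $T\delta$.

There are at most $(J+1)T$ epochs. With $\delta=1/(6\kappa(J+1)T^2)$, the actual and corrected runs coincide except with probability $1/(6\kappa)$. By convexity and Assumption 3.2, the values of $f$ on $\mathcal G$ differ by at most $2R\Delta G\sqrt d$. Sketch failures thus add at most $\varepsilon/3$ to the expected loss.

**State.** In units of $G/\sqrt d$, all stored sums are integers of magnitude at most $2dT$. Each group stores at most $P$ gradient sums, $O(\log T)$ sketch counters and seeds, and a block index. Each of these takes $O(\log T)$ bits, as do the clock and $\tau$. Since $J+1=O(\log T)$, the total is $O(P\log^3T)$ bits. ∎

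## B Compensation under Random Orientation

For a fixed unit vector $v$, the vector $X=Uv$ is either uniform on the unit sphere of $\mathbb R^d$ or Gaussian with covariance $I/d$. The same holds for $X=U^\top w$ with $w$ a fixed unit vector. In each case, every $1$-Lipschitz function $\phi$ satisfies

$$\Pr\big(|\phi(X)-\mathbb E\phi(X)|>t/\sqrt d\big)\le2e^{-ct^2}; \tag{10}$$

see Vershynin (2018, Theorems 5.1.4 and 5.2.2).

Let $\Pi_k$ be the projector onto the top $k$ eigenvectors of $\Sigma$, and let $\Lambda_k=\sum_{i>k}\lambda_i$.

**Lemma B.1.** There is an absolute constant $C_0\ge1$ with the following property. Fix a matrix $M$, an integer $m\ge1$ and a set $S$ of at most $3m$ coordinates. With probability at least $1-e^{-10m}$, every $v$ supported on $S$ satisfies

$$\|MUv\|\le\frac{C_0}{\sqrt d}\big(\sqrt m\|M\|_{\rm op}+\|M\|_F\big)\|v\| .$$

*Proof.* For a fixed unit $v$, we have $\mathbb E\|MUv\|\le\|M\|_F/\sqrt d$. The map $X\mapsto\|MX\|$ is $\|M\|_{\rm op}$-Lipschitz. Apply (10) with $t=C\sqrt m$ at each point of a $\frac12$-net of the unit sphere of $\mathbb R^S$, which can be taken to have at most $5^{3m}$ points. The operator norm is at most twice the maximum over this net. ∎

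**Lemma B.2.** There is an absolute integer $p\ge1$ with the following property. Fix a set $S$ of $m$ coordinates and an integer $0\le k\le2^{-p}m$. With probability at least $1-1/(1000m)$, every $h$ in the range of $\Pi_k$ equals $\Pi_kUv$ for some $v$ supported on $S$ with $\|v\|_\infty\le4\sqrt d\,\|h\|/m$.

*Proof.* The case $k=0$ is trivial, so assume $k\ge1$ and hence $m\ge2^p$. On the range of $\Pi_k$, the compact convex set $\mathcal Z=\{\Pi_kUv:v\in[-1,1]^S\}$ has support function

$$\phi(w)=\sum_{i\in S}|(U^\top w)_i| .$$

For a fixed unit $w$, we have $\mathbb E\phi(w)\ge\sqrt{2/\pi}\,m/\sqrt d$. In the spherical case this follows by writing a standard Gaussian vector as its norm times an independent direction, since the norm has mean at most $\sqrt d$.

As a function of $U^\top w$, the quantity $\phi(w)$ is $\sqrt m$-Lipschitz. By (10), $\phi(w)\ge m/(2\sqrt d)$ except with probability $2e^{-cm}$.

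By Lemma B.1 with $M=\Pi_k$, we also have $\phi(w)\le2C_0m\|w\|/\sqrt d$ for all $w$ in the range of $\Pi_k$, except with probability $e^{-10m}$.

Take a $1/(8C_0)$-net of the unit sphere of that range, with at most $(24C_0)^k$ points. For a sufficiently large absolute $p$, the total failure probability satisfies

$$2(24C_0)^ke^{-cm}+e^{-10m}\le\frac1{1000m}.$$

Outside this event, the triangle inequality gives $\phi(w)\ge m/(4\sqrt d)$ on the whole sphere. Hence $\mathcal Z$ contains the centered ball of that radius, and the claim follows by scaling. ∎

### B.1 Proof of Lemma 3.8

**One group.** Fix $j\ge1$. Let $m=|S_{j-1}|=2^{j-1}$, $l=\max\{0,j-1-p\}$ and $k=2^l-1$. Then $k\le2^{-p}m$ and $m\le2^{p+l}$.

Apply Lemma B.2 on $S_{j-1}$. Apply Lemma B.1 on $S_{j-1}\cup S_j$ to both $\Pi_k$ and $\Sigma^{1/2}(I-\Pi_k)$.

A legal error satisfies $\|e_j\|\le5\Delta\sqrt{2m}$, so $\|\Pi_kUe_j\|\le15C_0\Delta m/\sqrt d$. Lemma B.2 gives a vector $v_j$ supported on $S_{j-1}$ with

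$$\Pi_kU(e_j-v_j)=0,\qquad\|v_j\|_\infty\le60C_0\Delta .$$

In particular, $\|e_j-v_j\|\le C\Delta\sqrt m$. The second application of Lemma B.1, together with $m\le2^{p+l}$, yields

$$\|e_j-v_j\|_H=\|\Sigma^{1/2}(I-\Pi_k)U(e_j-v_j)\|\le\frac{C\Delta}{\sqrt d}\Big(2^l\sqrt{\lambda_{2^l}}+\sqrt{2^l\Lambda_{2^l-1}}\Big). \tag{11}$$

For $j=0$, Lemma B.1 with $m=1$ and $M=\Sigma^{1/2}$ gives (11) with $l=0$ and $v_0=0$. The total failure probability is at most

$$\frac1{1000}\Big(1+3\sum_{j\ge1}2^{1-j}\Big)<0.01 .$$

**Summing over groups.** Each value of $l$ occurs for at most $p+2$ groups. Put $t_l=2^l\sqrt{\lambda_{2^l}}$ for $0\le l\le J$. Since the eigenvalues are nonincreasing,

$$\sum_{l=0}^Jt_l\le2\sum_{i\le d}\sqrt{\lambda_i},\qquad\Lambda_{2^l-1}\le\sum_{l'=l}^J2^{-l'}t_{l'}^2+\Lambda_d .$$

Consequently,

$$\sum_{l=0}^J\sqrt{2^l\Lambda_{2^l-1}}\le\sum_{l\le l'\le J}2^{(l-l')/2}t_{l'}+\sum_{l=0}^J\sqrt{2^l\Lambda_d}\le C\Big(\sum_{l=0}^Jt_l+\sqrt{d\Lambda_d}\Big).$$

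Summing (11) over $j$ gives at most $C\Delta\sqrt\Psi$, and the triangle inequality completes the proof. ∎

### B.2 Proof of Theorem 3.9

Choose $b_0$ so that $2^{b_0-1}-1\ge2C_1$, and work on the event of Lemma 3.8. Consider the strategy

$$u_J=\theta^*|_{S_J},\qquad u_{j-1}=\theta^*|_{S_{j-1}}-v_j(e_j)\quad(1\le j\le J).$$

It is legal because $R\Delta/2+C_1\Delta\le R\Delta$. Its outcome is $\theta^*+\sum_j(e_j-v_j(e_j))$. By (3) and Lemma 3.8,

$$V(f)\le f^*+\omega\big(C_1\Delta\sqrt\Psi\big).$$

Corollary 3.6 now gives the result. ∎

## C Lower Bounds and the Scaling Law

### C.1 Proof of Proposition 3.10

Let $\hat\theta$ be a lattice point closest to $\theta^*$ in $\|\cdot\|_H$, with ties broken in a fixed order. Put $x=\theta^*-\hat\theta$. The lattice translates of the cell tile $\mathbb R^d$, so every Borel set $A$ satisfies

$$\Pr(x\in A)\le\sum_{y\in\Delta\mathbb Z^d}\Pr(\theta^*\in A+y)=\Delta^{-d}\operatorname{vol}(A).$$

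Hence $H^{1/2}x$ has differential entropy at least $d\ln\Delta+\frac12\ln\det H$. By the Gaussian maximum-entropy bound, this entropy is at most $\frac d2\ln(2\pi e\,\mathbb E\|x\|_H^2/d)$. Rearranging proves part 1.

For part 2, the coordinate errors are independent and centered. Their variance is $\Delta^2/12$ under rounding to nearest and $\Delta^2/6$ under stochastic rounding. ∎

### C.2 Proof of Corollary 4.1

**Part 1.** Apply Lemma B.2 with $m=d$ and $k=\lfloor2^{-p}d\rfloor$. Since $\|\Pi_kw^*\|\le\sqrt d$, it gives a vector $\theta^*$ with

$$\Pi_kU\theta^*=\Pi_kw^*,\qquad\|\theta^*\|_\infty\le4=R\Delta/2 .$$

Lemma B.1 with $m=d$ and $M=\Sigma^{1/2}(I-\Pi_k)$ then gives

$$\rho:=\|U\theta^*-w^*\|_\Sigma\le4C_0\big(\sqrt{d\lambda_{k+1}}+\sqrt{\Lambda_k}\big)+\sqrt{\Lambda_k}=O_\alpha\big(d^{(1-\alpha)/2}\big).$$

These two events fail with total probability at most $0.002$.

Condition (3) now holds with $f^*=F(w^*)$ and $\omega(x)=(x+\rho)^2/2$. Moreover, $\Psi=O_\alpha(d^{1-\alpha})$. Apply Theorem 3.9 with $\varepsilon=d^{1-\alpha}$ and $s=\lceil\sqrt J\rceil$.

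**Part 2.** Let $\Pi$ be the projector onto the range of $\Sigma^{1/2}U$, which has dimension at most $d$. The expected optimal loss is

$$\tfrac12\operatorname{tr}\big((I-\Pi)\Sigma\big)\ge\tfrac12\Lambda_d\ge\tfrac12\,d\,(2d)^{-\alpha}.$$

**Part 3.** Let $k=\lceil d^{1/\alpha}\rceil\le d$. Standard Gaussian norm bounds show that, with probability $1-O(e^{-cd})$, we have $\|\Pi_kU\|_{\rm op}\le3$ and the first row of $U$ has squared norm at least $1/2$. The latter implies $\operatorname{tr}H\ge1/2$. The expected loss after adding noise is then at least

$$\tfrac12\|U\theta-w^*\|_\Sigma^2+\frac{\gamma\|\theta\|^2}{4d}.$$

If $\|\theta\|\ge\sqrt k/6$, the second term is at least $\gamma k/(144d)$. Otherwise $\|\Pi_k(U\theta-w^*)\|\ge\sqrt k/2$, and the first term is at least $k^{1-\alpha}/8$. Both quantities are $\Omega_\gamma(d^{1/\alpha-1})$. ∎
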